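# The Exact Sample Complexity of PAC Best-Arm Identification in Correlated Bandits

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A correlated bandit has a hidden random variable $X$ on an alphabet of $n$ letters and $K\ge2$ known reward functions $g_1,\dots,g_K$ with values in $[-1,1]$. A pull of arm $k$ draws a fresh copy of $X$ from an unknown distribution $P_X$ and shows only $g_k(X)$. Let $\mu_k=\mathbb E g_k(X)$, let $k^*$ be an arm with the largest mean $\mu^*$, and let $\Delta_{\min}$ be the difference between the two largest means.

Fix $\varepsilon\in[0,2]$ and $\delta\in(0,1/e]$. An algorithm makes $\tau$ pulls and returns an arm $\hat k$. It is $(\varepsilon,\delta)$-PAC if, whenever $\Delta_{\min}+\varepsilon>0$, it stops almost surely and $\mathbb P(\mu_{\hat k}<\mu^*-\varepsilon)\le\delta$. The worst-case sample complexity at gap $\Delta\ge0$ is

$$N^*=\sup_{g_1,\dots,g_K}\ \inf_{(\varepsilon,\delta)\text{-PAC}}\ \sup_{P_X:\ \Delta_{\min}\ge\Delta}\mathbb E\tau .$$

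Put

$$d=\min(n,K),\quad L=\log\frac Kd,\quad \ell=\log\frac1\delta,\quad G=\sqrt L+\sqrt\ell,\quad h=\Delta+\varepsilon>0,$$

and, reading division by zero as $+\infty$,

$$\Psi=\min\left\{\frac G\varepsilon,\ \max\left\{\frac{\sqrt L}{\Delta},\ \frac Gh\right\}\right\}.\tag{1}$$

The smaller of two fractions is at most their mediant, so

$$G\le h\Psi\le G+\sqrt L.\tag{2}$$

The main result (Theorem 2) is

$$N^*=(2+o(1))\,d\,\Psi^2$$

whenever $d\to\infty$, $\delta\to0$, $\log K=o(n)$ and $h\le d^{-2}$. No relation between $K$ and $\delta$ is assumed. For exact identification, $\varepsilon=0$, this reads

$$N^*=(2+o(1))\,\frac{d}{\Delta^2}\left(\sqrt{\log\frac Kd}+\sqrt{\log\frac1\delta}\right)^2.\tag{3}$$

Thus the costs of finding the best arm and of certifying it combine through their square roots. At $\delta=d/K$, the complexity is twice the sum of the two separate costs.

With no gap assumption ($\Delta=0$), formula (3) holds with $\varepsilon$ in place of $\Delta$. For $0<\varepsilon\le\Delta$ there is a plateau: the leading term stays at $2dL/\Delta^2$ until $\ell$ reaches $(\varepsilon/\Delta)^2L$. For rewards in $[0,1]$, the constant $2$ becomes $1/2$.

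## 2 Existing Work - Successive Elimination and Linear Bandits

The model is due to Gupta, Joshi and Yağan [2]. Jali and Juneja [1] combine the pseudo-inverse estimator of [3] with Successive Elimination [4]. Their Theorem 5 states a $(0,\delta)$-PAC guarantee with $O(\Delta_{\min}^{-2}\log(K/(\delta\Delta_{\min})))$ pulls. This is the theorem improved here. Section 3 shows that it omits a factor depending on the reward functions, and (3) is its sharp worst-case form.

Each mean is linear in $P_X$, so the closest later results concern linear bandits.

- Maiti, Xu and Jamieson [5] give an $(\varepsilon,\delta)$-PAC algorithm with $O(d(L+\ell)/\varepsilon^2)$ pulls, and an $\Omega(d\ell/\varepsilon^2)$ lower bound for adaptive algorithms.
- The factor $d\log(K/d)$ also governs regret. Ito [6] proves the upper bound, and [7] proves a lower bound of matching order for predictable losses. Chen, He and Zhang [8] obtain related tight orders for grouped feedback.
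- Exact constants are known for a fixed structured instance as $\delta\to0$ [9]. In that limit $L$ is negligible compared with $\ell$.

Neither bounds up to constants nor the fixed-instance limit can detect the cross term in (3) or the three phases of (1). The contribution here is this exact joint law, with a converse that covers all adaptive sampling and stopping rules.

Several ideas are borrowed. Sums of square roots, and exponential tilting in converses, are familiar from the sphere-packing bound of channel coding [10]. Such sums also occur in Gaussian-width upper bounds [5, 11]. Shortlisting arms before Median Elimination, and the use of a Gaussian prior in a lower bound, appear in [5]. The index in Section 4 is an asymmetric version of Catoni's estimator [12]. Interleaving copies of an algorithm to control its expected cost follows Chen and Li [13].

## 3 Problems with an Alphabet-Free Bound - A Counter Example

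We use the change-of-measure inequality [14, Lemma 1]. For two bandit instances and an event $E$ determined at stopping,

$$\sum_k\mathbb E[N_k]\,\mathrm{KL}_k\ \ge\ \mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2 .$$

Here $N_k$ counts the pulls of arm $k$, and $\mathrm{KL}_k$ is the divergence from its first reward law to its second.

**Lemma 1.** *If $h<1$ and a Hadamard matrix of order $D$ exists with $2\le D\le d$, then*

$$N^*\ge\frac{2\,[(D-2)\ell-D\log2]}{-\log(1-h^2)}.$$

*Proof.* Normalize the matrix to have an all-ones row, and use its other rows $z_1,\dots,z_{D-1}$ as reward functions on $D$ letters. Add an arm with constant reward $\Delta$. Any further arms have constant reward $-1$, and any further letters have probability zero. The uniform distribution on the $D$ letters has gap $\Delta$.

Take $h'\in(h,1)$. Under the distribution $(1+h'z_k)/D$, only arm $k$ changes its reward law, and it becomes the only $\varepsilon$-optimal arm. With $E=\{\hat k\ne k\}$ we obtain

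$$-\tfrac12\log(1-h'^2)\,\mathbb E N_k\ge(1-\mathbb P(\hat k=k))\,\ell-\log2 .$$

Sum over $k$ and let $h'\downarrow h$. ∎

For $n=K=D$, this family satisfies the full-rank condition of [1]. Nevertheless it needs $\Omega(K\ell/\Delta^2)$ pulls for small $\delta$ and $\Delta$. Using the events $\{\tau\le T,\hat k\ne k\}$ gives the same order for a bound $T$ that holds with probability $1-\delta$. So Theorem 5 of [1] cannot bound the number of pulls with an absolute constant. Its concentration step leaves out the variance of the pseudo-inverse estimator.

## 4 An $(\varepsilon,\delta)$-PAC Algorithm with the Sharp Constant

### 4.1 Preprocessing

A *design of variance $V$*, where $1\le V\le K$, consists of a distribution $\omega$ on the arms and functions $f_k$ such that, for all $k$ and $x$,

$$\sum_j\omega_jf_k(j,g_j(x))=g_k(x),\qquad\sum_j\omega_jf_k(j,g_j(x))^2\le V.$$

A *design sample* pulls an arm $J\sim\omega$ and evaluates every $f_k(J,g_J(X))$.

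If one arm is invertible, pulling it gives a design with $V=1$.

Every family has a design with $V=d$. To see this, regard the $g_k$ as vectors in $\mathbb R^n$. The Kiefer–Wolfowitz theorem [15] gives $\omega$ such that $M=\sum_j\omega_jg_jg_j^\top$ has range $\mathrm{span}\{g_k\}$ and $g_k^\top M^+g_k\le d$ for all $k$. Take $f_k(j,r)=r\,g_k^\top M^+g_j$.

Throughout Section 4, $L=\log(K/V)$ and $\Delta=\Delta_{\min}$. The quantities $G,h,\Psi$ are formed from these values.

### 4.2 Notation

The letter $C$ denotes an absolute constant, and a subscript shows any permitted dependence.

**The index.** For $w,L',\ell'>0$ set

$$W=w(\sqrt{L'}+\sqrt{\ell'}),\quad s=\frac{w\sqrt{L'}}W,\quad s'=1-s,\quad c=\frac{1+s}3,\quad c'=1-c,\quad\lambda=\frac WV .$$

Let $\psi(x)=s^{-1}\log(1+sx+scx^2/2)$. From $N=\lceil2V/w^2\rceil$ design samples, with values $f_{k,1},\dots,f_{k,N}$ for arm $k$, define

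$$U_k(w,L',\ell')=\frac1{N\lambda}\sum_{t=1}^N\psi(\lambda f_{k,t})+\frac{(c'+s')W}2 .$$

**Subroutines.** Both of the following use fresh pulls, and each fails with probability at most $e^{-\ell'}$ when $\ell'\ge1$.

- $\mathrm{ME}(S,\rho,\ell')$ is Median Elimination [4]. It returns an arm within $\rho$ of the best in $S$, using at most $C|S|\ell'/\rho^2$ pulls.
- $\mathrm{EST}(k,\rho,\ell')$ estimates $\mu_k$ within $\rho$ by a sample mean. By Hoeffding's inequality, $C\ell'/\rho^2$ pulls suffice.

If $\rho\ge2$, neither task needs any pulls.

### 4.3 Algorithm

The parameters are $\alpha$, with $1/\alpha\ge4$ an integer, and an initial guess $\Psi_0\ge1/4$ for $\Psi$. The choice $\Psi_0=1/4$ uses no knowledge of the gap.

**Algorithm 1** Screen and Verify, copy $i\ge0$

```
Set m = ⌈α⁴V⌉,  β = α²·4^(−i),  L' = log(K/(mβ))
for j = 1, 2, ... do
    w = (1+α)^(1−j)/Ψ₀,   ℓ' = log(j²/(βδ))
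    W = w(√L' + √ℓ'),     ρ = αW
    Extend this copy's design samples to ⌈2V/w²⌉ in total
    U_k = U_k(w, L', ℓ'),   U'_k = U_k(w, L', log(1/β))   for all k
    S = {m arms with largest U_k} ∪ {m arms with largest U'_k}
    k₁ = ME(S, ρ, ℓ'),          e₁ = EST(k₁, ρ, ℓ')
    k₂ = ME(S \ {k₁}, ρ, ℓ'),   e₂ = EST(k₂, ρ, ℓ')
    if max{ e₂ + 2ρ, max_{k∉S} U_k } ≤ e₁ − ρ + ε then return k₁
end for
```

Terms referring to an empty set are omitted. The full algorithm interleaves independent copies and returns the first answer produced. Copy $0$ receives the time slots not divisible by $1/\alpha$. Copy $i\ge1$ receives the odd multiples of $2^{i-1}/\alpha$.

### 4.4 Analysis

The index achieves two different Gaussian tail exponents at once, from a second-moment bound alone.

**Lemma 2.** *The index $U_k=U_k(w,L',\ell')$ satisfies*

$$\mathbb P(U_k\le\mu_k)\le e^{-\ell'},\qquad\mathbb P(U_k\ge\mu_k+W)\le e^{-L'}.$$

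*Proof.* Let $F_+(x)=1+sx+scx^2/2$ and $F_-(x)=1-s'x+s'c'x^2/2$. Both are positive, because $s<2c$ and $s'<2c'$. Expanding the numerator gives

$$\frac{d}{dx}\left(\frac{\log F_+}s+\frac{\log F_-}{s'}\right)=\frac{(1+cx)F_--(1-c'x)F_+}{F_+F_-}=\frac{cc'x^3}{2F_+F_-}.$$

The function in parentheses therefore has its minimum, zero, at $x=0$. Hence $e^{s\psi}=F_+$ and $e^{-s'\psi}\le F_-$. For one design value $f$, this yields

$$\mathbb Ee^{s\psi(\lambda f)}\le e^{s\lambda(\mu_k+cW/2)},\qquad\mathbb Ee^{-s'\psi(\lambda f)}\le e^{s'\lambda(-\mu_k+c'W/2)}.$$

Chernoff's inequality bounds the two probabilities in the lemma by $e^{-Ns'^2W^2/(2V)}$ and $e^{-Ns^2W^2/(2V)}$, respectively. Finally, $s'W=w\sqrt{\ell'}$, $sW=w\sqrt{L'}$ and $Nw^2\ge2V$. ∎

**Lemma 3.** *A round returns an arm that is not $\varepsilon$-optimal with probability at most $5e^{-\ell'}$. Put $W'=w(\sqrt{L'}+\sqrt{\log(1/\beta)})$. The round's stopping test passes with probability at least $1-8\beta$ if either*

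*(i) $(1+3\alpha)W\le\varepsilon$, or*

*(ii) $(1+4\alpha)W\le h$ and $W'\le\Delta$.*

*Proof.* All probabilities refer to a copy that executes every round, whether or not an earlier test passed.

Let $\mathcal A$ be the event that $U_{k^*}>\mu^*$ and all four subroutine calls succeed. It fails with probability at most $5e^{-\ell'}\le5\beta$. On $\mathcal A$, if $k_1\ne k^*$, the left side of the test is at least $\mu^*$. The right side is at most $\mu_{k_1}+\varepsilon$. This proves the first claim.

Let $\mathcal B$ be the event that the following three statements hold:

- $U'_{k^*}>\mu^*$;
- fewer than $m$ arms have $U_k\ge\mu_k+W$;
- fewer than $m$ arms have $U'_k\ge\mu_k+W'$.

Since $Ke^{-L'}=m\beta$, Lemma 2 and Markov's inequality give $\mathbb P(\mathcal B^c)\le3\beta$. Work on $\mathcal A\cap\mathcal B$. The right side of the test is then at least $\mu_{k_1}-2\rho+\varepsilon$.

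Suppose (i) holds. One of the $m$ arms with largest $U_k$ has $U_k<\mu_k+W\le\mu_{k_1}+\rho+W$. This bounds every index outside $S$. Also $e_2+2\rho\le\mu_{k_1}+4\rho\le\mu_{k_1}+\rho+W$. So the test passes.

Suppose (ii) holds. If $\Delta\le\rho$, then (i) holds, so assume $\Delta>\rho$. Any $k\ne k^*$ with $U'_k\ge U'_{k^*}$ has $U'_k\ge\mu_k+W'$, and there are fewer than $m$ such arms. Thus $k^*\in S$ and $k_1=k^*$.

For $k\notin S$, at least $m+1$ arms have index $U$ at least $U_k$. One of them differs from $k^*$ and has index below its mean plus $W$. Hence $U_k<\mu^*-\Delta+W$. Also $e_2+2\rho\le\mu^*-\Delta+3\rho\le\mu^*-\Delta+W$. The test passes again. ∎

**Theorem 1.** *For every $\kappa>0$ there is a choice of $\alpha$ with the following property. Given any design of variance $V$, the algorithm is $(\varepsilon,\delta)$-PAC and, with $\bar\Psi=\max(\Psi,\Psi_0)$,*

$$\mathbb E\tau\le\big((2+\kappa)V+C_\kappa\big)\bar\Psi^2+\frac{C_\kappa V}{h^2}\log\log\frac{16\bar\Psi}{\Psi_0}.\tag{4}$$

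*Proof.* **Part (A) - Correctness.** By Lemma 3, the probability that any round of any copy errs is at most

$$5\sum_{i\ge0}\sum_{j\ge1}\frac{\alpha^24^{-i}\delta}{j^2}\le\delta .$$

Almost sure termination follows from Part (B).

**Part (B) - Sample Complexity.** In round $j$ of copy $i$, with $r=C_\alpha\sqrt{1+i+\log j}$, we have $W\le w(G+r)$ and $W'\le w(\sqrt L+r)$. Condition (i) or (ii) then holds as soon as

$$\frac1w\ge(1+6\alpha)\Big(\Psi+\frac r{\alpha h}\Big).\tag{5}$$

Indeed, if $\Delta\le\alpha h$, then (5) and $\Psi\ge G/h$ give (i). If $\varepsilon\le\alpha h$, they give (ii). Otherwise $r/\Delta$ and $r/\varepsilon$ are both at most $r/(\alpha h)$. We then get (i) or (ii) according to which term attains the minimum in (1).

Let $J_i$ be the first round of copy $i$ satisfying (5), and let $w_i$ be its value of $w$. Put $\Gamma=\log\log(16\bar\Psi/\Psi_0)\ge1$. Since $1/h\le\Psi$, we have $J_i\le C_\alpha(1+i)\log(16\bar\Psi/\Psi_0)$. Either $J_i=1$ or (5) fails in the preceding round. In both cases,

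$$1/w_i\le(1+C\alpha)\bar\Psi+C_\alpha\sqrt{(1+i)\Gamma}/h .$$

Through round $J_i$, the copy takes $\lceil2V/w_i^2\rceil\le(2V+16)/w_i^2$ design samples. Since $W^2\ge w^2\ell'$, the subroutines of one round use at most $Cm/(\alpha w)^2$ pulls. These sum to at most $Cm/(\alpha^3w_i^2)$. Using $m\le\alpha^4V+1$ and $(x+y)^2\le(1+\alpha)x^2+(1+1/\alpha)y^2$, the total is at most

$$T_i=\big((2+C\alpha)V+C_\alpha\big)\bar\Psi^2+C_\alpha V(1+i)\Gamma/h^2 .$$

Copy $0$ completes these pulls by slot $T_0/(1-\alpha)$, and copy $i\ge1$ by slot $2^iT_i/\alpha$. By Lemma 3, copy $i$ has not answered by round $J_i$ with probability at most $8\alpha^24^{-i}$. Considering the least $i$ whose copy has answered by round $J_i$ gives

$$\mathbb E\tau\le\frac{T_0}{1-\alpha}+32\alpha\sum_{i\ge1}2^{-i}T_i .$$

Taking $\alpha$ small proves (4). ∎

With one invertible arm, $\varepsilon=0$ and $\Psi_0=1/4$, the bound is $O\big(\Delta^{-2}[\log(K/\delta)+\log\log(32/\Delta)]\big)$. In that case the $\log(1/\Delta)$ of [1] improves to an iterated logarithm.

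## 5 A Hard Bandit Setup and the Matching Lower Bound

### 5.1 Notation

We return to $L=\log(K/d)$. Until Theorem 2, we work along a sequence of parameters with

$$n\to\infty,\qquad L\to\infty,\qquad\log K=o(n),\qquad\ell=O(L),\qquad h\le n^{-2}.$$

In particular $d=n$. All asymptotic estimates are uniform over algorithms, arm indices and the coefficients $a,b\in[0,2]$ used below.

Let $B=2\lceil\sqrt{n\log(2K)}\rceil$, let $D$ be the largest even integer at most $n-B-2$, and let $N=\lceil nL\rceil$. Then $B=o(n)$ and $D\sim n$. Define

$$\eta=\Big(\frac{\log^2K}{nL}\Big)^{1/8},\qquad\sigma^2=\frac{\eta^2h^2}{D\log K},\qquad\gamma=\frac{4h^2}{D^2\sigma^2}.$$

Since $\log^2K\le2L^2+2\log^2n$, we have

$$\eta\to0,\qquad D\gamma^2=O(\eta^4L),\qquad\gamma\to0.\tag{6}$$

We use three published facts.

- **Relative deviation** [16]. For $K$ independent samples from $P$ and a class of sets of VC dimension $v\le2K$, the probability that some set $H$ has $P(H)-\hat P(H)>u\sqrt{P(H)}$ is at most $4(2eK/v)^ve^{-Ku^2/4}$. Half-spaces of $\mathbb R^D$, including the whole space, have $v=D+1$.
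- **Operator norm** [17, Theorem 4.6.1]. A $D\times N$ matrix of independent uniform signs has norm at most $\sqrt N+C\sqrt D$ with probability at least $1/2$.
- **Convex distance** [18]. For a uniform sign vector $z$ and a convex set $A$, $\mathbb P(z\in A)\,\mathbb P(\mathrm{dist}(z,A)\ge u)\le e^{-u^2/16}$.

### 5.2 The Bandit Instances

**Lemma 4.** *Eventually there exist $z_1,\dots,z_K\in\{\pm1\}^D$ with the following properties.*

*(a) $|\langle z_k,\mathbf 1\rangle|\le B$ and $|\langle z_j,z_k\rangle|\le B$ for $j\ne k$.*

*(b) A half-space containing a fraction $p\ge nL^2/K$ of the cube contains at least $Kp/2$ of the $z_k$.*

*(c) If $0\preceq Q\preceq\gamma\,\mathrm{Id}$, $\operatorname{tr}Q=O(L)$ and $\mathcal J$ is a set of at least $N$ indices, then*

$$\frac1{|\mathcal J|}\sum_{k\in\mathcal J}z_k^\top Qz_k\le\operatorname{tr}Q+o(L).$$

*Proof.* Draw the vectors independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $2K^2e^{-B^2/(2D)}\le1/2$. By the relative deviation bound, (b) fails with probability at most $\exp(O(nL)-nL^2/16)=o(1)$.

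For (c), let $Z_{\mathcal J}$ be the matrix with columns $z_k$, $k\in\mathcal J$, where $|\mathcal J|=N$. Apply the convex distance inequality to the operator-norm ball of radius $\sqrt N+C\sqrt D$. Except with probability $2e^{-2NL}$, we can write

$$Z_{\mathcal J}=Z'+Z'',\qquad\|Z'\|_{\rm op}\le(1+o(1))\sqrt N,\qquad\|Z''\|_F^2\le32NL .$$

There are at most $(eK/N)^N\le e^{NL}$ such sets. So with probability $1-o(1)$, all of them have this decomposition. It implies

$$N^{-1/2}\|Q^{1/2}Z_{\mathcal J}\|_F\le(1+o(1))\sqrt{\operatorname{tr}Q}+\sqrt{32\gamma L}.$$

Squaring proves (c) for sets of size $N$. Averaging over subsets proves it for larger sets. ∎

Use $n'=D+B+2$ letters, and give any remaining letter probability zero. Arm $k$ has reward $z_k(x)$ on the first $D$ letters. On the next $B$ letters, choose signs that make its total sum zero. This is possible by (a) and parity. On the last two letters, every arm has rewards $+1$ and $-1$.

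For $\theta\in\mathbb R^D$ with $\|\theta\|_1\le1/n$, start from the uniform distribution on these letters. Add $\theta_x$ to letter $x\le D$, and subtract $\frac12\sum_x\theta_x$ from each of the last two. Call the resulting law of the interaction $\mathbb P_\theta$. Arm $k$ then returns a sign with mean $\langle z_k,\theta\rangle$.

Let $v_k=hz_k/D$. We hide such signals behind a Gaussian mask $\xi\sim\pi=\mathcal N(0,\sigma^2\mathrm{Id})$. The mask is meant to prevent detection of a signal from the norm of $\theta$ alone, which can be estimated cheaply [5]. Put

$$\mathcal G=\Big\{\xi:\ \max_k|\langle z_k,\xi\rangle|\le\sqrt\eta\,h,\ \ \|\xi\|_2\le2\sigma\sqrt D\Big\}.$$

Gaussian tail bounds give $\pi(\mathcal G^c)\le2K^{1-1/(2\eta)}+e^{-D/2}$. This is $o(\delta)$, because $\ell=O(\log K)=o(D)$.

Let $\xi\in\mathcal G$ and $a,b\in[0,2]$. The parameter $\theta=\xi+av_j+bv_k$ is valid, since $\|\theta\|_1=O(h\sqrt n)=o(1/n)$. By (a), its means are

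$$\mu_i=h\big(a\mathbb 1\{i=j\}+b\mathbb 1\{i=k\}+o(1)\big).\tag{7}$$

Ties between means occur only for a $\pi$-null set of masks, which we disregard. For $v=av_j+bv_k$, write

$$\bar{\mathbb P}_v(E)=\int_{\mathcal G}\mathbb P_{\xi+v}(E)\,\pi(d\xi).$$

### 5.3 Analysis

Fix an algorithm and a horizon $T$ such that $I:=Th^2/(2D)=O(L)$. Let $\mathcal F_t$ be generated by the algorithm's random seed and the rewards $Y_1,\dots,Y_t$. Let $u_t=z_k$ if arm $k$ is pulled at time $t$. After stopping, set $u_t=0$ and let $Y_t$ be a fair sign. Under $\mathbb P_0$, all rewards are fair signs. Define

$$S_t=\sum_{i\le t}Y_iu_i,\qquad M_t=\sum_{i\le t}u_iu_i^\top,\qquad\Lambda_t(\theta)=e^{\langle\theta,S_t\rangle-\theta^\top M_t\theta/2},$$

$$Z_t(v)=\int\Lambda_t(\xi+v)\,\pi(d\xi).$$

Since $\cosh x\le e^{x^2/2}$, both $\Lambda_t(\theta)$ and $Z_t(v)$ are $\mathbb P_0$-supermartingales starting at $1$, for all $\theta,v\in\mathbb R^D$.

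For the parameters in (7), the true likelihood ratio is $\prod_{t\le T}(1+Y_t\langle u_t,\theta\rangle)$. As $Y_t^2=1$, its logarithm differs from $\log\Lambda_T(\theta)$ by $O(Th^3)=O(L/n)=o(1)$ on every transcript. Hence, for $E\in\mathcal F_T$ and $v=av_j+bv_k$,

$$\tfrac12\bar{\mathbb P}_v(E)\le\mathbb E_0[Z_T(v);E]\le2\bar{\mathbb P}_v(E)+\delta.\tag{8}$$

Completing the square gives

$$\frac{Z_t(v)}{Z_t(0)}=e^{\langle v,\phi_t\rangle-v^\top H_tv/2},\qquad\phi_t=(\mathrm{Id}+\sigma^2M_t)^{-1}S_t,\quad H_t=M_t(\mathrm{Id}+\sigma^2M_t)^{-1}.\tag{9}$$

The matrix $H_t=\sigma^{-2}[\mathrm{Id}-(\mathrm{Id}+\sigma^2M_t)^{-1}]$ is $\mathcal F_{t-1}$-measurable and nondecreasing in $t$. It satisfies $0\preceq H_t\preceq\sigma^{-2}\mathrm{Id}$ and $\operatorname{tr}H_t\le DT$.

**Lemma 5 (Search).** *Fix $\kappa\in(0,1)$. If $a^2I\le(1-\kappa)L$, then*

$$\frac1K\sum_k\bar{\mathbb P}_{av_k}(\tau\le T,\ \hat k=k)\to0 .$$

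*Proof.* Put $q_{k,t}=a^2v_k^\top H_tv_k$ and $\bar q=(2-\kappa)L$. The matrix $Q=(ah/D)^2H_T$ has norm at most $\gamma$ and trace at most $2(1-\kappa)L$. By Lemma 4(c), on every transcript fewer than $N$ indices have $q_{k,T}>\bar q$.

Let $\zeta_k=\max\{t\le T:q_{k,t}\le\bar q\}$. This is a stopping time, because $q_{k,t}$ is predictable and nondecreasing. The event

$$A_k=\{\zeta_k<T\}\cup\{\tau\le T,\hat k=k\}$$

belongs to $\mathcal F_{\zeta_k}$, and at most $N$ of the events $A_k$ occur together.

Set $\chi=(1-\kappa/4)/(1-\kappa/2)>1$ and $R=e^{(1-\kappa/8)L}$. Apply $x\le R+x^\chi R^{1-\chi}$ to the ratio in (9). This gives

$$Z_{\zeta_k}(av_k)\le R\,Z_{\zeta_k}(0)+R^{1-\chi}e^{\chi(\chi-1)\bar q/2}\,Z_{\zeta_k}(\chi av_k).$$

The last coefficient equals $e^{-(\chi-1)\kappa L/8}$. Moreover, $Z_t(0)$ is bounded above by the mean-one martingale

$$\bar Z_t=\int\prod_{i\le t}\frac{e^{Y_i\langle u_i,\xi\rangle}}{\cosh\langle u_i,\xi\rangle}\,\pi(d\xi).$$

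Optional stopping now yields

$$\mathbb E_0[Z_T(av_k);A_k]\le R\,\mathbb E_0[\bar Z_T;A_k]+e^{-(\chi-1)\kappa L/8}.$$

The average over $k$ is at most $RN/K+o(1)=o(1)$. Inequality (8) finishes the proof. ∎

**Lemma 6.** *For $y\in\mathbb R^D$ and a uniform sign vector $z$, put $r=\|y\|_4^4+2\|y\|_2$. Then*

$$\mathbb P\big(\langle z,y\rangle\ge\|y\|_2^2-r\big)\ge\tfrac34e^{-\|y\|_2^2/2-r}.$$

*Proof.* Tilt the law of $z$ by $e^{\langle z,y\rangle}/\prod_i\cosh y_i$. Under the tilted law, $\langle z,y\rangle$ has variance at most $\|y\|_2^2$ and mean

$$\sum_iy_i\tanh y_i\in\big[\|y\|_2^2-\|y\|_4^4/3,\ \|y\|_2^2\big].$$

By Chebyshev's inequality, it lies within $2\|y\|_2$ of this mean with tilted probability at least $3/4$. Undo the tilt on that event, using $\log\cosh x\ge x^2/2-x^4/12$. ∎

The next lemma produces the cross term. It shows that on a typical transcript, many unreturned arms remain plausible carriers of a further signal.

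**Lemma 7 (Verification).** *Fix $\kappa\in(0,1)$, and suppose that $L=O(\ell)$ and $b^2I\le(1-\kappa)G^2$. Fix an arm $j$ and an event $E\subseteq\{\tau\le T\}$ in $\mathcal F_T$. If*

$$\bar{\mathbb P}_{av_j+bv_k}(E,\ \hat k\ne k)\le\delta\quad\text{for all }k\ne j,$$

*then $\bar{\mathbb P}_{av_j}(E)\to0$.*

*Proof.* Let $\nu$ be the measure on transcripts with density $Z_T(av_j)$ relative to $\mathbb P_0$. Put

$$y=\frac{bh}D(\phi_T-aH_Tv_j),\qquad Q=\Big(\frac{bh}D\Big)^2H_T,\qquad q=\operatorname{tr}Q .$$

Then $Q\preceq\gamma\,\mathrm{Id}$ and $q\le2(1-\kappa)G^2$. By (8), (9) and the hypothesis,

$$\int_E\mathcal R\,d\nu\le3\delta,\qquad\text{where }\ \mathcal R=\frac1K\sum_{k\notin\{j,\hat k\}}e^{\langle z_k,y\rangle-z_k^\top Qz_k/2}.\tag{10}$$

*Step 1: the size of $y$.* Consider the joint measure of mask and transcript with density $\Lambda_T(\xi+av_j)$ relative to $\pi\otimes\mathbb P_0$. Its transcript marginal is $\nu$, and its mask marginal is at most $\pi$. Given the transcript, $\xi$ is Gaussian with mean $\sigma^2(\phi_T-aH_Tv_j)$ and covariance $\sigma^2\mathrm{Id}-\sigma^4H_T$. In particular, the conditional mean of $\|\xi\|_2^2-D\sigma^2$ is

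$$\sigma^4\big(\|\phi_T-aH_Tv_j\|_2^2-\operatorname{tr}H_T\big).$$

Under $\pi$ we have $\mathbb E(\|\xi\|_2^2-D\sigma^2)^2=2D\sigma^4$ and $\mathbb E\|\xi\|_4^4=3D\sigma^4$. The conditional Jensen inequality therefore gives

$$\int(\|y\|_2^2-q)^2d\nu\le2D\gamma^2,\qquad\int\|y\|_4^4\,d\nu\le3D\gamma^2 .$$

By (6) and Markov's inequality, outside a set of $\nu$-measure $o(1)$,

$$\big|\|y\|_2^2-q\big|\le\sqrt L,\qquad\|y\|_4^4\le\eta L.\tag{11}$$

*Step 2: many plausible arms.* Fix a transcript in $E$ satisfying (11), and let $s=\sqrt L/G$. Then

$$s^2q/2\le(1-\kappa)L,\qquad(1-s)^2q/2\le(1-\kappa)\ell .$$

Apply Lemma 6 to $sy$. It gives a half-space on which $\langle z,y\rangle\ge sq-o(L)$ and whose fraction of the cube is

$$p\ge e^{-s^2q/2-o(L)}\ge\frac nK\,e^{\kappa L-o(L)}.$$

Let $\mathcal J$ be the set of indices $k\notin\{j,\hat k\}$ with $z_k$ in this half-space. By Lemma 4(b), $|\mathcal J|\ge Kp/2-2\ge Kp/4\ge N$. Jensen's inequality over $\mathcal J$ and Lemma 4(c) yield

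$$\mathcal R\ge\frac p4\,e^{sq-q/2-o(L)}\ge e^{-(1-s)^2q/2-o(L)}\ge\delta^{1-\kappa/2}.$$

The last step uses $L=O(\ell)$. Substituting in (10) gives $\nu(E)\le3\delta^{\kappa/2}+o(1)=o(1)$. Inequality (8) finishes the proof. ∎

**Theorem 2.** *Along any sequence of parameters with $d\to\infty$, $\delta\to0$, $\log K=o(n)$ and $0<\Delta+\varepsilon\le d^{-2}$,*

$$N^*=(2+o(1))\,d\,\Psi^2 .$$

*Proof.* **Part (A) - Upper Bound.** Apply Theorem 1 with $V=d$ and with $\Psi_0$ equal to the value of (1) at $\Delta$. Since $\Psi$ is nonincreasing in the gap, $\bar\Psi=\Psi_0$ on every instance with $\Delta_{\min}\ge\Delta$. The last term of (4) is then at most $C_\kappa d/h^2=o(d\Psi^2)$. Let $\kappa\downarrow0$.

**Part (B) - Lower Bound.** By passing to subsequences, we may assume that $L/\ell$ converges in $[0,\infty]$.

*Case 1: $L/\ell\to0$.* By (2), $\Psi^2\sim\ell/h^2$. Kronecker products give Hadamard matrices of all orders $2^i12^j$. As $\log12/\log2$ is irrational, there are such orders $D\le d$ with $D\sim d$. Lemma 1 gives the claim.

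In the other two cases, the assumptions of Section 5.1 hold. Fix a small $\kappa>0$ and any $(\varepsilon,\delta)$-PAC algorithm for the family of Section 5.2. We will find $a$, $j$ and $T\ge(2-O(\kappa)-o(1))d\Psi^2$ such that all instances $\xi+av_j$ with $\xi\in\mathcal G$ have gap at least $\Delta$, and

$$\bar{\mathbb P}_{av_j}(\tau\le T)\to0.\tag{12}$$

One of these instances then has $\mathbb E\tau\ge(1-o(1))T$, and letting $\kappa\downarrow0$ proves the theorem.

*Case 2: $L/\ell\to\infty$.* Here $\Psi\sim\sqrt L/\max(\Delta,\varepsilon)$. Take

$$a=\max(\Delta,\varepsilon)/h+\kappa,\qquad T=\lfloor2(1-\kappa)DL/(ah)^2\rfloor .$$

By (7), the gap exceeds both $\Delta$ and $\varepsilon$, so $j$ is the only correct answer. Lemma 5 supplies a $j$ that is returned by time $T$ with probability $o(1)$. Other answers have total probability at most $\delta$. This proves (12).

*Case 3: $L/\ell$ has a positive finite limit.* Take $T=\lfloor2(1-2\kappa)D\Psi^2\rfloor$, so that $I\le(1-2\kappa)h^2\Psi^2$. Let $a=\Delta/h+\iota$, where the constant $\iota>0$ is small enough in terms of $\kappa$ and $\lim L/\ell$. By (7), the gap is at least $\Delta$. By (2), $h\Psi\le2G=O(\sqrt L)$.

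First we rule out answers other than $j$. Let $b=\varepsilon/h+\iota$. Since $\varepsilon\Psi\le G$,

$$b^2I\le(1-2\kappa)(1+2\iota)^2G^2\le(1-\kappa)G^2 .$$

Under $\xi+av_j+bv_k$, every answer outside $\{j,k\}$ is wrong by (7). Lemma 7 gives $\bar{\mathbb P}_{av_j}(\tau\le T,\hat k\ne j)\to0$, uniformly in $j$.

It remains to rule out the answer $j$, for some $j$. By (1), at least one of the following holds.

- $\Delta\Psi\le\sqrt L$. Then $a^2I\le(1-2\kappa)(\sqrt L+2\iota G)^2\le(1-\kappa)L$, and Lemma 5 supplies $j$.
- $h\Psi\le G$. Take $b=1+2\iota$, so that $b^2I\le(1-\kappa)G^2$. Under $\xi+av_j+bv_k$, we have $\mu_k-\mu_j=\varepsilon+(\iota+o(1))h>\varepsilon$. Lemma 7 applies, for any $j$, with $E=\{\tau\le T,\hat k=j\}$.

This proves (12) and the theorem. ∎

### 5.4 Comments on the Assumptions

The upper bound in Theorem 2 tunes $\Psi_0$ to $\Delta$, although the algorithm is correct on every instance. The untuned choice $\Psi_0=1/4$ has the same leading term whenever $\log\log(1/h)=o(L+\ell)$.

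Theorem 1 holds for every family and every gap. The matching lower bound is a worst case over families, and it is proved only for $\log K=o(n)$ and $h\le d^{-2}$. No exact constant is claimed for bounded $d$, for exponentially many arms, or for larger $h$.
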